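# Facets from Piecewise Linear Extreme Cut-Generating Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yıldız and Cornuéjols characterized the minimal cut-generating functions for $n$ tableau rows whose basic variables are confined to an arbitrary set $S$. We show that the piecewise linear extreme ones generate every facet of a full-dimensional mixed-integer hull that cuts off the basic solution. Here $S$ is any full-dimensional set that is locally a finite union of polytopes and has the basic solution in its closed convex hull. This allows binary, mixed-integer, disjunctive and complementarity constraints. The instance must be either bounded, with no line in the closed convex hull of $S$, or rational, with $S$ finitely generated. For rational pure integer instances with $S\subset\mathbb Z^n$, we show that $n+1$ slopes suffice, by proving a half-integrality theorem for the generalized symmetry condition. Extremality is understood among functions that are bounded below on some open set.

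## 1 Introduction

A cut-generating function is a formula for cutting-planes that is fixed before the columns of a tableau are seen, whereas a facet belongs to one instance. How much of the strength of facets can such formulas capture? For rational mixed-integer linear programs, subadditive functions suffice [Jer79, Bla78, BJS82]. However, the theory begun by Gomory and Johnson [GJ72, Joh74] concentrates on a much smaller class, the piecewise linear extreme functions. A value function is usually not even minimal, and passing to a minimal function by Zorn's Lemma gives no control over its shape. Yıldız and Cornuéjols [YC16] extended the theory from the corner relaxation to arbitrary constraints on the basic variables. In this paper we show that, in their model and under the hypotheses below, nothing is lost by using only piecewise linear extreme functions.

Consider $n$ rows of a tableau, together with a set $S\subset\mathbb R^n$ in which the basic variables must lie:

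$$x=f+\sum_{j=1}^m r^jy_j,\qquad x\in S,\qquad y\in\mathbb R^m_+,\qquad y_j\in\mathbb Z\ \text{ for } j\in I. \tag{1}$$

We write $Ry=\sum_j r^jy_j$ and denote by $H$ the convex hull of the feasible vectors $y$. A *cut* is an inequality $c^\top y\ge1$ that is valid for $H$. Every valid inequality violated by $y=0$ can be scaled to this form.

A function $\pi:\mathbb R^n\to\mathbb R$ is a *cut-generating function* if $\sum_k\pi(a^k)\ge1$ whenever finitely many vectors $a^k$, repetitions allowed, sum to a point of $S-f$. It is *minimal* if no other cut-generating function lies below it. By [YC16, Theorem 2], $\pi$ is a minimal cut-generating function if and only if $\pi(0)=0$, $\pi$ is subadditive, and $\pi$ satisfies the *generalized symmetry condition*

$$\pi(r)=\sup\Big\{\tfrac1k\big(1-\pi(t-kr)\big):t\in S-f,\ k\in\mathbb Z_{++}\Big\}\quad\text{for all } r. \tag{2}$$

The functions we construct have the following property:

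$$\text{for every } r \text{ there is } t\in S-f \text{ with } \pi(r)+\pi(t-r)=1. \tag{3}$$

A cut-generating function that satisfies (3) is minimal, since none of its values can be lowered.

In the classical symmetry condition, a single point $t$ works in (3) for all $r$. This is not enough even for one binary variable.

**Example 1.** Let $S=\{0,1\}$ and $f=\frac12$, with integer columns $\frac14,-\frac14,\frac34,-\frac34,\frac32,-\frac32$. Then (1) reads
$$y_1-y_2+3y_3-3y_4+6y_5-6y_6=\pm2.$$
The sum $y_1+\dots+y_4$ must be even and nonzero, so $\frac12(y_1+\dots+y_4)\ge1$ is a cut. It is tight at the six linearly independent solutions $2e^1$, $2e^2$, $e^2+e^3$, $e^1+e^4$, $e^1+e^3+e^6$, $2e^1+e^5+e^6$, and it is not tight at $3e^1+e^2$. Hence it defines a facet.

Suppose a cut-generating function $\pi$ yields these coefficients and satisfies (3) with $t=-\frac12$ for all $r$. Then $\pi(-1)=1-\pi(\frac12)\le0$, so $\pi(\frac32)+\pi(-1)\le0$. This is impossible because $\frac32-1\in S-f$. The choice $t=\frac12$ fails in the same way. The facet is generated by
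$$\pi(r)=2\min\Big\{\operatorname{dist}\big(r,\tfrac32\mathbb Z\big),\ \tfrac14+\operatorname{dist}\big(r,\tfrac34+\tfrac32\mathbb Z\big)\Big\},$$
which satisfies (3) using both values of $t$.

### 1.1 Piecewise Linear Extreme Functions

A set is *locally polyhedral* if its intersection with every box is a finite union of polytopes. A function is *piecewise linear* if every box is a finite union of polytopes on which the function is affine; in particular, it is continuous. Its *slopes* are its gradients on full-dimensional pieces.

For a piecewise linear subadditive function $\pi$ with $\pi(0)=0$, let $\psi_\pi(r)=\lim_{\epsilon\to0^+}\pi(\epsilon r)/\epsilon$. Then $\pi\le\psi_\pi$. If $\pi$ is also a cut-generating function, it *generates* the cut with coefficients $\pi(r^j)$ for $j\in I$ and $\psi_\pi(r^j)$ for $j\notin I$.

We make two standing assumptions.

**Assumption 1.** *The set $S$ is full-dimensional and locally polyhedral, $f\in\overline{\operatorname{conv}}(S)\setminus S$, and $H\neq\emptyset$.*

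**Assumption 2.** *A cut-generating function is called extreme if it is not the midpoint of two distinct cut-generating functions, each bounded below on some nonempty open set.*

Assumption 2 plays the role of nonnegativity in [GJ72] and of Assumption 1 in [YC16]. Some such convention is needed: if $S-f\subset\mathbb Q^n$, one can add to $\pi$ any additive function that vanishes on $\mathbb Q^n$.

We treat two kinds of instances.

- **(B)** The set $\overline{\operatorname{conv}}(S)$ contains no line, and the relaxation $\{y\ge0:f+Ry\in\overline{\operatorname{conv}}(S)\}$ is bounded. The data may be irrational.
- **(R)** The columns $r^j$ are rational, and $S=S_0+\sum_{i=1}^p\mathbb Z_+w^i$ for a finite union of polytopes $S_0$ and integer vectors $w^i$.

The mixed-integer points of a rational polyhedron form a set as in (R) [Mey74], and so does every rational mixed-integer representable set [JL84]. Case (B) admits complementarity sets such as $\{x\in\mathbb R^2_+:x_1x_2=0\}$, as well as the integer points of pointed convex cones.

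**Theorem 1.** *Suppose (B) or (R) holds, and let $c^\top y\ge1$ be a cut. There exist minimal and extreme cut-generating functions $\pi_1,\dots,\pi_s$, each piecewise linear and each the sum of a linear and a periodic function, such that their cuts $(c^k)^\top y\ge1$ satisfy*
$$c\ \ge\ \sum_{k=1}^s\alpha_kc^k+c^0,$$
*where $\alpha_k>0$, $\sum_k\alpha_k=1$, and $(c^0)^\top y\ge0$ is valid for $H$. In particular, if $H$ is full-dimensional and $c^\top y\ge1$ defines a facet, then a single such function generates exactly this cut.*

This theorem will be proved in Section 4. The pairs $(\psi_{\pi_k},\pi_k)$ are also extreme in the mixed-integer model of [YC16], with no regularity assumption. Indeed, if such a pair is the midpoint of two valid pairs, both are minimal. By [YC16, Lemma 35 and Theorem 37], their second components are then locally bounded and determine their first components.

### 1.2 Bounding the Number of Slopes

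For pure integer programs, the number of slopes can be bounded in terms of the number of rows alone.

**Theorem 2.** *Suppose (B) or (R) holds, $S\subset\mathbb Z^n$, all nonbasic variables are integer, and $f$, $r^1,\dots,r^m$, $c$ are rational. Then the functions in Theorem 1 can be chosen to have at most $n+1$ slopes each.*

The proof is in Section 5. The rationality of $c$ is automatic for a facet of a full-dimensional $H$. The hypothesis $S\subset\mathbb Z^n$ cannot be dropped.

**Example 2.** Let $S=\mathbb Z+[0,\frac12]$ and $f=\frac34$, and let $\pi$ be a piecewise linear minimal cut-generating function. By (2), $\pi$ has period 1. Being bounded and subadditive, it is nonnegative. Then $\min\{\pi,1\}$ is also a cut-generating function, so $\pi\le1$. Hence $\pi=1$ on $[\frac14,\frac34]$, while $\pi(0)=\pi(1)=0$. Thus $\pi$ has at least three slopes.

The closest earlier result is due to Köppe and Zhou [KZ19]. For $S=\mathbb Z$, they showed that every facet of a cyclic group problem is the restriction of a 2-slope extreme function. They asked whether this extends to several rows [KZ19, Open Question 1.4], which is the special case $S=\mathbb Z^n$ of Theorem 2. Basu, Conforti, Di Summa, and Paat [BCDP19] showed that Lipschitz minimal functions describe rational corner polyhedra. Approximation by extreme functions is known in the following settings:

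- for $S=\mathbb Z$, and for quasi-periodic functions when $S=\mathbb Z_+$ [BHM18];
- for $S=\mathbb Z^n$ [LB17];
- for dual-feasible functions of one variable [KW18].

These constructions of extreme functions rely on a single center of symmetry. Example 1 shows that none need exist in our setting, and that is the main difficulty. Our results are existence results, and we give no useful bound on the number of linear pieces.

## 2 Reduction to a Periodic Problem

Call a set *semilinear* if its intersection with every box is a finite Boolean combination of halfspaces. By Fourier–Motzkin elimination, projections of bounded semilinear sets are semilinear. A continuous function with a semilinear graph is piecewise linear. Consequently, optimizing a piecewise linear function over some of its variables, which range over a compact semilinear set, yields a piecewise linear function. We will use this for periodic functions, whose arguments can be restricted to a box.

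**Lemma 3.** *Let $F$ and $G$ be piecewise linear on a finite union of polytopes. If $G\ge0$, and $F\le0$ wherever $G=0$, then $F\le MG$ for all large $M$.*

*Proof.* Subdivide the domain into polytopes on which both functions are affine. It suffices to check the inequality at the finitely many vertices. ∎

Fix a rational simplex with vertices $u^0,\dots,u^n$ and the origin in its interior, and let $\kappa(w)=\max_i(u^i)^\top w$. Thus $\kappa(w)>0$ for $w\ne0$.

The next proposition removes a linear part from the cut. This is related to tilting [AEGJ03] and is used for one row in [BHM18]. The function $U_0$ below is a fill-in function in the sense of [GJ72, Joh74].

**Proposition 4.** *Suppose (B) or (R) holds, and let $c^\top y\ge1$ be a cut. After appending finitely many integer columns with $c_j=0$, one can choose a linear function $\ell$, a finite union of polytopes $T\subset S-f$, and positive integers $M,N$ with the following properties. Put*
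$$d(t)=1-\ell(t),\qquad \delta=\max_{t\in T}d(t),\qquad \bar c_j=c_j-\ell(r^j),\qquad \Pi=N\mathbb Z^n,$$
$$\sigma(w)=\min_{y\ge0}\Big\{\sum_{j\notin I}\bar c_jy_j+M\kappa\Big(w-\sum_{j\notin I}r^jy_j\Big)\Big\},$$
$$U_0(r)=\min\Big\{\sum_{j\in I}\bar c_jy_j+\sigma(w):\ y\in\mathbb Z^I_+,\ r-\sum_{j\in I}r^jy_j-w\in\Pi\Big\}.$$

*(i) We have $\bar c\ge0$ and $\delta\ge1$. The columns with $\bar c_j=0$ are rational, and $\ell$ is rational if $c$ is.*

*(ii) The function $U_0$ is piecewise linear, subadditive and $\Pi$-periodic, and $U_0\ge d$ on $T$.*

*(iii) If $\phi$ is subadditive, $0\le\phi\le U_0$, and $\phi\ge d$ on $T$, then $\phi+\ell$ is a cut-generating function.*

*Proof.* Suppose first that (B) holds, and let $K$ be the recession cone of $\overline{\operatorname{conv}}(S)$. The relaxation is bounded and contains $0$, so no convex combination of the columns lies in $K$. Hence some linear function is nonnegative on $K$ and negative on all columns. Since $K$ is pointed, we can perturb this function to be rational and positive on $K\setminus\{0\}$. Let $\ell$ be a large integer multiple of it, so that $\bar c>0$. The set $T=\{t\in S-f:\ell(t)\le1\}$ is bounded, and is therefore a finite union of polytopes. Property (iii) holds because $\ell>1$ on the rest of $S-f$.

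Now suppose (R) holds. Let $T=S_0-f$, and append the integer columns $-w^i$ with coefficient $0$. Then $c^\top y\ge1$ for every mixed-integer $y\ge0$ with $Ry\in T$, and such a $y$ exists. It follows that $c^\top y\ge0$ for every rational $y\ge0$ with $Ry=0$, and by density for every real one. By Farkas' Lemma, the polyhedron $\{\ell:\ell(r^j)\le c_j\text{ for all }j\}$ is nonempty. Choose $\ell$ in its relative interior, rational if $c$ is. The inequalities that are tight at $\ell$ are implicit equalities, so the columns with $\bar c_j=0$ positively span a linear space. Property (iii) holds because $\pi=\phi+\ell$ is subadditive, is at least $1$ on $T$, and satisfies $\pi(-w^i)\le0$.

In both cases $\ell$ attains its minimum over $S-f$ on $T$. This minimum is at most $0$ because $f\in\overline{\operatorname{conv}}(S)$. This proves (i). In both cases the columns with $\bar c_j=0$ positively span a rational subspace $V_0$, which is $\{0\}$ under (B). Moreover, $\bar c^\top y\ge d(t)$ whenever $y\ge0$ is mixed-integer and $Ry=t\in T$.

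We claim that, for a suitable $N$,
$$\bar c^\top y\ge d(t)\quad\text{whenever } y\ge0 \text{ is mixed-integer, } t\in T,\text{ and } Ry-t\in\Pi. \tag{4}$$
Choose $N_0$ such that every point of $N_0(V_0\cap\mathbb Z^n)$ is a nonnegative integer combination of the columns with $\bar c_j=0$. Let $N$ be a large multiple of $N_0$. Suppose $Ry=t+Nz$ and $\bar c^\top y<d(t)$. The variables with $\bar c_j>0$ are bounded independently of $N$, and hence so is the distance from $Nz$ to $V_0$. Integer points outside the rational space $V_0$ stay a positive distance away from it, so $z\in V_0$. We can then cancel $Nz$ at zero cost, a contradiction. This proves (4).

The value $U_0(t)$ is the minimum of $\bar c^\top y+M\kappa(t+Nz-Ry)$ over mixed-integer $y\ge0$ and integer $z$. Variables with $\bar c_j=0$ can be reduced modulo the period, since their columns are rational. Thus, in checking $U_0(t)\ge d(t)$ for $M\ge1$, we may confine $(t,y,z)$ to a finite union of polytopes that does not depend on $M$. By (4) and Lemma 3, the inequality holds for large $M$. The other assertions in (ii) follow from the definition of $U_0$, where the same reduction bounds the variables. ∎

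Let $\mathcal U$ be the set of functions $\phi$ described in (iii). They are $\Pi$-periodic and satisfy $\phi(a+w)-\phi(a)\le\sigma(w)$. Hence $\mathcal U$ is compact in the uniform norm. If $\phi\in\mathcal U$ is piecewise linear, the cut generated by $\phi+\ell$ has coefficients at most $c_j$.

For $\phi\in\mathcal U$, define
$$\phi^*(a)=\max_{t\in T}\{d(t)-\phi(t-a)\}.$$
Subadditivity gives
$$\phi^*\le\phi,\qquad \phi^*(a+z)\le\phi^*(a)+\phi(z). \tag{5}$$
A point $a$ is *tight* for $\phi$ if $\phi^*(a)=\phi(a)$. If $\phi'\le\phi$ both belong to $\mathcal U$, then $\phi^*\le(\phi')^*\le\phi'\le\phi$. So a tight point stays tight, and keeps its value, when the function is lowered within $\mathcal U$. If every point is tight, then $\phi+\ell$ satisfies (3).

## 3 From Minimal to Extreme Functions

Let $\Delta\pi(a,b)=\pi(a)+\pi(b)-\pi(a+b)$. For a subadditive cut-generating function $\pi$ with $\pi(0)=0$, let $\mathcal P(\pi)$ be the vector space of continuous functions $h$ such that

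- $\Delta h(a,b)=0$ whenever $\Delta\pi(a,b)=0$, and
- $h(t)=0$ whenever $t\in S-f$ and $\pi(t)=1$.

Call a decomposition $r=\sum_ia^i$ *exact* if $\pi(r)=\sum_i\pi(a^i)$. In that case $\pi$ is additive along all partial sums, so $h(r)=\sum_ih(a^i)$ for every $h\in\mathcal P(\pi)$.

If $\pi$ is piecewise linear, then $\psi_\pi$ is the support function of a polytope and agrees with $\pi$ near $0$. For a vertex $g$ of this polytope, let $C_g=\{w:\psi_\pi(w)=g^\top w\}$. These cones have nonempty interiors and cover $\mathbb R^n$.

**Lemma 5.** *Let $\pi$ be as above and piecewise linear, and let $h\in\mathcal P(\pi)$. There is a function $h_0$, linear on each cone $C_g$, such that $h(w)=h_0(w)$ whenever $\pi(w)=\psi_\pi(w)$.*

*Proof.* We have $h(a+b)=h(a)+h(b)$ for small $a,b\in C_g$. Hence $h_0(a)=2^kh(a/2^k)$ does not depend on $k$ for large $k$. The function $h_0$ is continuous and additive on $C_g$, so it is linear there. If $\pi(w)=\psi_\pi(w)$, the decomposition of $w$ into $2^k$ equal parts is exact, which gives $h(w)=h_0(w)$. ∎

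**Proposition 6.** *Let $\phi\in\mathcal U$ be piecewise linear with every point tight, and let $\pi=\phi+\ell$. Suppose $\mathcal P(\pi)$ is finite-dimensional and consists of piecewise linear functions. Then the conclusion of Theorem 1 holds with $\pi_1,\dots,\pi_s\in\pi+\mathcal P(\pi)$.*

*Proof.* Let $\mathcal F$ be the set of functions in $\pi+\mathcal P(\pi)$ that are subadditive and at least $1$ on $S-f$. It is closed and convex, and it contains $\pi$. The direction of a line in $\mathcal F$ would be continuous and additive, hence linear, and would vanish on $S-f$. As $S$ is full-dimensional, $\mathcal F$ contains no line.

If $\pi(r)+\pi(t-r)=1$ with $t\in S-f$, then $\pi(t)=1$ and $\Delta\pi(r,t-r)=0$. Therefore all members of $\mathcal F$ satisfy (3) and are minimal. Since $\Delta\pi(r,z)=0$ for $z\in\Pi$, each of them is the sum of a linear and a $\Pi$-periodic function.

We show that an extreme point $\pi'$ of $\mathcal F$ is an extreme function. Let $\pi'=\frac12(\pi^++\pi^-)$ with $\pi^\pm$ as in Assumption 2. Both $\pi^\pm$ inherit (3) from $\pi'$. So they are minimal, subadditive, and zero at the origin. They also equal $1$ at every $t\in S-f$ with $\pi(t)=1$. Put $h=\pi^+-\pi'$. Then $|\Delta h|\le\Delta\pi'$.

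The function $h$ is bounded below near some point $a^0$. The identities
$$h(b)=h(a^0+b)-h(a^0)+\Delta h(a^0,b),\qquad h(b)=-h(-b)+\Delta h(b,-b)$$
show in turn that $h$ is bounded below and above near $0$. For small $b$ we have $\Delta\pi(b,b)=0$, hence $h(2b)=2h(b)$. It follows that $h(b)\to0$ as $b\to0$. Since $h(a+b)-h(a)=h(b)-\Delta h(a,b)$, the function $h$ is continuous. Thus $\pi^\pm\in\mathcal F$, and $\pi^+=\pi^-=\pi'$.

By [Roc70, Theorem 18.5], $\pi=\sum_k\alpha_k\pi_k+h^0$, where the sum is a convex combination of extreme points of $\mathcal F$ and $h^0$ is a recession direction. The function $h^0$ is subadditive and nonnegative on $S-f$. So the coefficients $c^0_j=h^0(r^j)$ for $j\in I$ and $c^0_j=\psi_{h^0}(r^j)$ for $j\notin I$ give a valid inequality $(c^0)^\top y\ge0$. The cut generated by $\pi$ has coefficients at most $c_j$, which proves the inequality in Theorem 1.

Finally, every $y\in H$ with $c^\top y=1$ satisfies $(c^k)^\top y=1$ for all $k$. If these points affinely span the hyperplane $c^\top y=1$, then $c^k=c$. ∎

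## 4 The Case of a Locally Polyhedral Set $S$

It remains to lower $U_0$ until every point is tight. Sequential lifting [Pad75] would treat one point at a time and take uncountably many steps. We first dispose of the points where the function is small. We then lift whole polytopes at once, starting from the largest values.

### 4.1 Small Values

By Zorn's Lemma, there is a maximal subgroup $Z\supset\Pi$ of $\mathbb R^n$ such that $U_0(t+z)\ge d(t)$ for all $t\in T$ and $z\in Z$. It is closed because $U_0$ is continuous. Hence $Z=V+Z'$, where $V$ is a subspace and $Z'$ is a lattice in $V^\perp$. The function $U_Z(r)=\min_{z\in Z}U_0(r+z)$ is piecewise linear and belongs to $\mathcal U$. Since $\delta>0$, we have $V\ne\mathbb R^n$.

**Lemma 7.** *If $\phi\in\mathcal U$ and $\phi\le U_Z$, then the zero set of $\phi$ is $Z$.*

*Proof.* The zero set contains $Z$. Its image in the compact group $\mathbb R^n/\Pi$ is a closed subsemigroup, hence a subgroup. So $\phi$ is periodic with respect to its zeros, and $U_0(t+z)\ge\phi(t+z)=\phi(t)\ge d(t)$ for every zero $z$. The claim follows from the maximality of $Z$. ∎

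The next proof adapts the idea behind Lovász's description of maximal lattice-free convex sets [Lov89].

**Lemma 8.** *There is a polyhedral sublinear function $\psi$, with $0\le\psi\le\sigma$ and zero set $V$, such that*
$$U_1(r)=\min\Big\{\sum_{j\in I}\bar c_jy_j+\psi(w):\ y\in\mathbb Z_+^I,\ r-\sum_{j\in I}r^jy_j-w\in Z'\Big\} \tag{6}$$
*is a piecewise linear member of $\mathcal U$ with the following properties.*

*(i) On some open ball $O$ around $0$, every point is tight for $U_1$, and $U_1=\psi$.*

*(ii) There is $\tau_0>0$ such that, for every $\phi\in\mathcal U$ with $\phi\le U_1$, each point $a$ with $\phi(a)<\tau_0$ is tight for $\phi$.*

*Proof.* Let $L=U_Z^*$. This function is piecewise linear, $Z$-periodic, and at most $\delta$. Consider the family of sublinear functions $\psi$ that vanish on $V$ and satisfy $\max\{L,0\}\le\psi\le\sigma$. It contains $w\mapsto\inf_{v\in V}\sigma(w+v)$. By Zorn's Lemma it has a minimal member $\psi$.

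The right-hand side of (6) equals $\inf_w\{U_Z(r-w)+\psi(w)\}$. This function belongs to $\mathcal U$ because $\psi\ge L$. By Lemma 7, $\psi$ vanishes only on $V$.

Choose a polytope $K\subset V^\perp$, with $0$ in its relative interior, such that $\psi>\delta$ on its relative boundary $\partial K$. Suppose a sublinear function $\psi'\le\psi$ satisfies $\psi'\ge L$ on $K$ and $\psi'>\delta$ on $\partial K$. Then $\psi'$ belongs to the family, and so $\psi'=\psi$.

*Claim 1. The function $\psi$ is polyhedral.*

Let $Q$ be the compact convex set with support function $\psi$. Cover $K$ by finitely many polytopes on which $L$ is affine. On each of them, the minimax theorem gives $g\in Q$ with $g^\top w\ge L(w)$ throughout the polytope. By compactness, finitely many further points of $Q$ suffice to exceed $\delta$ everywhere on $\partial K$. The maximum of all these linear functions must equal $\psi$. This proves Claim 1, and it follows that $U_1$ is piecewise linear.

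*Claim 2. For every vertex $g$ of $Q$, the cone $C=\{w:\psi(w)=g^\top w\}$ has an interior point $w$ with $\psi(w)=L(w)$.*

Let $\psi^-$ be the maximum of the linear functions given by the other vertices of $Q$. Then $\psi>\psi^-$ exactly on the interior of $C$. If the claim fails, Lemma 3 gives $\epsilon(\psi-\psi^-)\le\psi-L$ on $K$ for small $\epsilon>0$. For small $\epsilon$, the function $(1-\epsilon)\psi+\epsilon\psi^-$ also exceeds $\delta$ on $\partial K$. It must therefore equal $\psi$, a contradiction. This proves Claim 2.

Take $w$ as in Claim 2, and $t\in T$ with $\psi(w)=d(t)-U_Z(t-w)$. For small $a\in C$ we have $w-a\in C$, so
$$d(t)\le U_1(a)+U_1(t-a)\le\psi(a)+\psi(w-a)+U_Z(t-w)=d(t).$$
Equality holds throughout, which proves (i).

By periodicity, all points of $Z+O$ are tight for $U_1$, and hence for every $\phi\in\mathcal U$ below $U_1$. These functions $\phi$ form a compact set. By Lemma 7, each of them is positive on the complement of $Z+O$, which is compact modulo $\Pi$. They therefore have a common positive lower bound $\tau_0$ there. This proves (ii). ∎

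### 4.2 Lifting One Level at a Time

Throughout this subsection, $U\in\mathcal U$ is piecewise linear, $L=U^*$, and $\tau>0$. We assume that
$$U(a)\le\tau\quad\text{at every point } a \text{ that is not tight for } U. \tag{7}$$
A *generator* is a pair $(a,\gamma)\in\mathbb R^n\times\mathbb R$. For a set $A$ of generators, let
$$U_A(r)=\inf\Big\{U\Big(r-\sum_{i=1}^ka^i\Big)+\sum_{i=1}^k\gamma_i:\ k\ge0,\ (a^i,\gamma_i)\in A\Big\}.$$
The key observation is that generators of value at least $\tau/2$ can conflict only in pairs.

**Lemma 9.** *Suppose $\gamma\ge\tau/2$, $\gamma\ge L(a)$, and $\gamma+\gamma'\ge L(a+a')$ for all $(a,\gamma),(a',\gamma')\in A$, not necessarily distinct. Then $U_A\in\mathcal U$.*

*Proof.* The function $U_A$ is subadditive and lies between $0$ and $U$. It remains to show that $\sum_{i=1}^k\gamma_i\ge L(\sum_{i=1}^ka^i)$ for every $k\ge1$. Take a counterexample with $k$ least; then $k\ge3$. There are $t\in T$ and $z=t-\sum_ia^i$ with $\sum_i\gamma_i+U(z)<d(t)$. Let $b=t-a^1$. Then
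$$U(b)\ \ge\ d(t)-L(a^1)\ \ge\ d(t)-\gamma_1\ >\ \sum_{i\ge2}\gamma_i+U(z)\ \ge\ L\Big(\sum_{i\ge2}a^i\Big)+U(z)\ \ge\ L(b).$$
The last two steps use the choice of $k$ and (5). Thus $b$ is not tight. But the same chain gives $U(b)>(k-1)\tau/2\ge\tau$, contradicting (7). ∎

Cover $[0,N]^n$ by polytopes $P_1,\dots,P_e$ on each of which $a\mapsto L(2a)$ is affine. We define compact semilinear sets of generators $A_1,\dots,A_e$ in turn. Given $A_1,\dots,A_{i-1}$, let
$$\beta_i(a)=\max\Big\{L(a),\ \tfrac12L(2a),\ \max_{(a',\gamma')\in A_1\cup\dots\cup A_{i-1}}\{L(a+a')-\gamma'\}\Big\}.$$
This function is piecewise linear. Choose a finite subset $X_i$ of $\{a\in P_i:\beta_i(a)<\tau/2\}$ such that every point $a$ of the latter set satisfies $\sigma(a-u)\le\tau/4$ for some $u\in X_i$. The set $A_i$ consists of

- the *lifted* generators $(a,\beta_i(a))$, for $a\in P_i$ with $\beta_i(a)\ge\tau/2$;
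- the *free* generators $(u,\tau/2)$, for $u\in X_i$.

Let $A=\bigcup_iA_i$. By the definition of $\beta_i$, each lifted generator $(a,\gamma)\in A_i$ takes part in a relation
$$t=a+z,\quad d(t)=\gamma+U(z),\qquad\text{or}\qquad t=a+a'+z,\quad d(t)=\gamma+\gamma'+U(z). \tag{8}$$
Here $t\in T$, and $(a',\gamma')$ either equals $(a,\gamma)$ or belongs to $A_1\cup\dots\cup A_{i-1}$.

**Lemma 10.** *The function $U_A$ is piecewise linear, belongs to $\mathcal U$, and satisfies (7) with $\tau$ replaced by $3\tau/4$.*

*Proof.* We check the pair condition of Lemma 9. For generators from different sets $A_i$, it is built into the definition of $\beta_i$. For two generators from the same $A_i$, the midpoint of $a$ and $a'$ lies in $P_i$, so
$$L(a+a')=\tfrac12L(2a)+\tfrac12L(2a')\le\gamma+\gamma'.$$
Hence $U_A\in\mathcal U$. Each generator costs at least $\tau/2$ and $U$ is bounded, so only boundedly many generators are needed in the definition of $U_A$. Thus the infimum is attained and $U_A$ is piecewise linear.

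Let $a\in P_i$. If $\beta_i(a)\ge\tau/2$, then (8) gives $U_A(a)+U_A(t-a)\le d(t)$, so $a$ is tight. Otherwise $U_A(a)\le\tau/2+\tau/4$. Periodicity covers all other points. ∎

### 4.3 Proof of Theorem 1

The function $U_1$ satisfies (7) with $\tau=\max U_1$. Repeated use of Lemma 10 gives piecewise linear functions $U_1\ge U_2\ge\cdots$ in $\mathcal U$, with $\tau$ shrinking by the factor $3/4$ at each step. Stop at the first function $U_J$ for which $\tau<\tau_0$. By (7) and Lemma 8(ii), every point is tight for $\phi=U_J$.

Let $\pi=\phi+\ell$. By Proposition 6, it remains to show that $\mathcal P(\pi)$ is finite-dimensional and consists of piecewise linear functions.

By Lemma 8(i), $\psi_\pi=\psi+\ell$. To each $h\in\mathcal P(\pi)$ we associate the following *data*:

- the function $h_0$ of Lemma 5;
- the values of $h$ at the integer columns and at a basis of $Z'$;
- the values of $h$ at the free generators of all $J-1$ steps.

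The data depend linearly on $h$ and lie in a finite-dimensional space. Let $D_\nu=\{r:\phi(r)=U_\nu(r)\}$.

*Claim. For $\nu=1,\dots,J$, the data determine $h$ on $D_\nu$, and the graph of $h$ over $D_\nu$ is semilinear.*

Let $r\in D_1$, and take an optimal representation $r=\sum_{j\in I}r^jy_j+w+z$ in (6). Since $\phi$ is subadditive and $\phi\le U_1$, this decomposition is exact and $\phi(w)=\psi(w)$. Hence
$$h(r)=\sum_{j\in I}h(r^j)y_j+h_0(w)+h(z).$$
Moreover, $h$ is additive on $Z'$ because $\phi$ vanishes there. For $r$ in a box, optimal representations can be chosen in a bounded set. So the graph over this box is a projection of a bounded semilinear set. This proves the claim for $\nu=1$.

Assume the claim for some $\nu<J$, and let $A_1,\dots,A_e$ be the generator sets used to pass from $U=U_\nu$ to $U_{\nu+1}$. Consider a relation (8). We have $\phi(t)\ge d(t)$, and the value of $\phi$ at each summand is at most its cost in (8). Therefore the decomposition of $t$ is exact, $\pi(t)=1$, and $z\in D_\nu$. It follows that
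$$h(a)=-h(z),\qquad\text{or}\qquad 2h(a)=-h(z),\qquad\text{or}\qquad h(a)=-h(a')-h(z),$$
where in the last case $a'$ comes from an earlier set. By induction on $i$, the data determine $h$ at all generator points of $A_i$, and the graph of $h$ over these points is semilinear.

Now let $r\in D_{\nu+1}$. An optimal representation $r=z+\sum_ia^i$ in the definition of $U_A$ is exact and has $z\in D_\nu$. So $h(r)=h(z)+\sum_ih(a^i)$, with boundedly many terms. This proves the claim.

Since $D_J=\mathbb R^n$, the data determine $h$. Being continuous with a semilinear graph, $h$ is piecewise linear. This completes the proof of Theorem 1. ∎

## 5 The Case $S\subset\mathbb Z^n$

The construction of Section 4 creates new slopes at every level. To avoid them, we encode functions with $n+1$ slopes as integer-valued functions on $\mathbb Z^{n+1}$ and solve the generalized symmetry condition there.

### 5.1 A Half-Integrality Theorem

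In this subsection, the symbols $T$, $d$, $\delta$, $U$ refer to the following discrete problem. We are given a finite nonempty set $T\subset\mathbb Z^{n+1}$, an integer $D$, and a rational vector $\lambda\ge0$ whose entries sum to $1$. Put $d(t)=D-\lambda^\top t$. We assume that $d$ is integer-valued on $T$ and that $\delta=\max_Td\ge1$. We write $\max\xi$ for the largest entry of $\xi$, and $\mathbf 1$ for the all-ones vector.

A function $U:\mathbb Z^{n+1}\to\mathbb Z$ is *admissible* if it is subadditive, $\lambda^\top a\le U(a)\le\max a$ for all $a$, and $U\ge D$ on $T$. Each value ranges over a finite set. So, by Zorn's Lemma, every admissible function lies above a minimal admissible one.

**Lemma 11.** *For an admissible function $U$ and $\xi\in\mathbb R^{n+1}$,*
$$\bar U(\xi):=\min_{a\in\mathbb Z^{n+1}}\{U(a)+\max(\xi-a)\}=\max_{b\in\mathbb Z^{n+1}}\{U(b)-\max(b-\xi)\},$$
*and $\bar U(\xi)\in\xi_i+\mathbb Z$ for some $i$. The function $\bar U$ extends $U$, is subadditive, and satisfies $\lambda^\top\xi\le\bar U(\xi)\le\max\xi$.*

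*Proof.* We have $U(b)\le U(a)+\max(b-a)$. Hence $U$ is nondecreasing, $U(a+\mathbf 1)=U(a)+1$, and every term of the maximum is at most every term of the minimum.

The step function $\theta\mapsto U(\lfloor\xi+\theta\mathbf 1\rfloor)$ is nondecreasing and gains $1$ over each unit interval. So it has a jump of size $1$ at some $\theta$. Then $\eta=\xi+\theta\mathbf 1$ has an integer entry $\eta_i$, and
$$U(\lfloor\eta\rfloor)=U(\lceil\eta\rceil-\mathbf 1)+1=U(\lceil\eta\rceil).$$
With $a=\lceil\eta\rceil$ and $b=\lfloor\eta\rfloor$, both terms equal $U(a)-\theta$, which lies in $\xi_i+\mathbb Z$. The remaining assertions follow from the minimum formula. ∎

**Lemma 12.** *Let $U$ be a minimal admissible function, and put $\mu(a)=U(a)-\lambda^\top a$.*

*(i) If $\mu(a)\ge1$, there exist $k\ge1$ and $t\in T$ with $k(U(a)-1)+U(t-ka)\le D-1$.*

*(ii) We have $\mu\le\delta$ everywhere.*

*Proof.* Suppose $\mu(a)\ge1$. The function $b\mapsto\min_{k\ge0}\{k(U(a)-1)+U(b-ka)\}$ is subadditive and lies between $\lambda^\top b$ and $U(b)$. At $a$ it is strictly below $U$. So it is not admissible, which gives (i). In terms of $\mu$, the inequality in (i) reads
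$$d(t)\ge k(\mu(a)-1)+\mu(t-ka)+1.$$
Hence $\delta\ge\mu(a)$. If instead $\mu(a)<1$, then (ii) is immediate. ∎

**Theorem 13.** *For every admissible function $U$, there is a subadditive function $\Phi:\mathbb R^{n+1}\to\mathbb R$ such that $\Phi\le U$ on $\mathbb Z^{n+1}$ and, for all $\xi$,*

*(i) $\lambda^\top\xi\le\Phi(\xi)\le\max\xi$;*

*(ii) $\Phi(\xi)\in\xi_i+\frac12\mathbb Z$ for some $i$;*

*(iii) $\Phi(\xi)=\max_{t\in T}\{D-\Phi(t-\xi)\}$.*

*Proof.* We may assume that $U$ is minimal. By Lemma 11, the function $a\mapsto2\bar U(a/2)$ is integer-valued and admissible for the doubled data $(2T,2D,\lambda)$. Let $W$ be a minimal admissible function below it, for the doubled data. Put $\mu(a)=W(a)-\lambda^\top a$ and $d'(t)=2D-\lambda^\top t$. On $2T$, the function $d'$ takes even values and has maximum $2\delta$. Fix $t^*\in T$ with $d(t^*)=\delta$.

*Claim 1. If $z\in2\mathbb Z^{n+1}$ and $W(z)$ is odd, then $\mu(z)\ge1$.*

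We have $W(z)\ge2D-W(2t^*-z)\ge2D-2U(t^*-z/2)$. The last expression is even. Using Lemma 12(ii) for $U$, we obtain
$$W(z)\ge2D-2U(t^*-z/2)+1\ge2D-2\lambda^\top(t^*-z/2)-2\delta+1=\lambda^\top z+1.$$
This proves Claim 1.

*Claim 2. For every $a\in\mathbb Z^{n+1}$, there is $t\in2T$ with $W(a)+W(t-a)=2D$.*

Let $\Gamma$ be the set of points where this fails. For $a\in\Gamma$, integrality gives
$$W(a)+W(t-a)\ge2D+1\quad\text{for all } t\in2T. \tag{9}$$
Taking $t=2t^*$ and using $\mu\le2\delta$, we see that $\mu\ge1$ on $\Gamma$.

Suppose $\Gamma\neq\emptyset$. The function $\mu$ is bounded and $\lambda$ is rational, so $\mu$ takes finitely many values. Choose $a\in\Gamma$ with $\mu(a)$ largest. By Lemma 12(i), there are $k\ge1$ and $t\in2T$ such that, with $z=t-ka$,
$$k(W(a)-1)+W(z)\le2D-1. \tag{10}$$
Choose $k$ as small as possible. By (9), $k\ge2$. Let $b=t-a=(k-1)a+z$. By (9) and (10),
$$W(b)\ge(k-1)(W(a)-1)+W(z)+1.$$

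We show that $b\in\Gamma$. Otherwise $W(b)+W(t'-b)=2D$ for some $t'\in2T$. Since $t'-(k-1)a=z+(t'-b)$, we get
$$(k-1)(W(a)-1)+W\big(t'-(k-1)a\big)\le W(b)-1+W(t'-b)=2D-1.$$
This contradicts the choice of $k$.

Therefore $\mu(b)\le\mu(a)$. Rewriting (9) and (10) in terms of $\mu$ gives
$$2\mu(a)-1\ \ge\ \mu(a)+\mu(b)-1\ \ge\ d'(t)\ \ge\ k(\mu(a)-1)+\mu(z)+1\ \ge\ 2\mu(a)-1.$$
Equality holds throughout. Thus $\mu(z)=0$, $(k-2)(\mu(a)-1)=0$, and $d'(t)=2\mu(a)-1$. As $d'(t)$ is even, $\mu(a)\ne1$, and so $k=2$. Then $z=t-2a\in2\mathbb Z^{n+1}$. Equality in (10) shows that $W(z)=2D+1-2W(a)$ is odd. This contradicts Claim 1 and proves Claim 2.

Now define $\Phi(\xi)=\frac12\bar W(2\xi)$. By Lemma 11, $\Phi$ is subadditive and satisfies (i) and (ii). Also $\Phi(a)=\frac12W(2a)\le U(a)$ for integer $a$.

Subadditivity gives $\bar W(\xi)\ge2D-\bar W(t-\xi)$ for all $t\in2T$. For the reverse inequality, take $b$ attaining the maximum in Lemma 11, and take $t$ as in Claim 2 for $b$. Then
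$$\bar W(\xi)=2D-W(t-b)-\max(b-\xi)\le2D-\bar W(t-\xi).$$
This proves (iii). ∎

### 5.2 Proof of Theorem 2

Return to the notation of Proposition 4. Now $T$ is a finite set of rational points, $\ell$ is rational, and $\sigma=M\kappa$.

Let $g^i$ be the gradient of $\ell$ plus $Mu^i$, for $i=0,\dots,n$. These vectors are rational and affinely independent, and $\ell(r)+\sigma(r)=\max_i(g^i)^\top r$. Let $\lambda$ be the barycentric coordinates of the origin with respect to $u^0,\dots,u^n$. Choose a positive integer $q$ and define $Gr=q\big((g^i)^\top r\big)_{i=0}^n$, so that $\lambda^\top Gr=q\ell(r)$. We choose $q$ so that all $qc_j$ are integers, and so that $Gr$ and $q\ell(r)$ are integral whenever $r$ is a column, a point of $T$, or a point of $\Pi$.

Put $\rho=U_0+\ell$, and for $a\in\mathbb Z^{n+1}$ define
$$U(a)=\Big\lceil\inf_{r\in\mathbb R^n}\{q\rho(r)+\max(a-Gr)\}\Big\rceil.$$
The function $\rho$ is subadditive and $\lambda^\top Gr\le q\rho(r)\le\max Gr$. Hence $U$ is subadditive, $\lambda^\top a\le U(a)\le\max a$, and $U(Gr)=\lceil q\rho(r)\rceil$ whenever $Gr$ is integral. Since $\rho\ge1$ on $T$, the function $U$ is admissible for the data $(GT,q,\lambda)$. These data satisfy the assumptions of Section 5.1 by Proposition 4(i).

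Take $\Phi$ from Theorem 13, and let
$$\pi(r)=\tfrac1q\Phi(Gr),\qquad\phi=\pi-\ell.$$
Then $\phi$ is subadditive and $0\le\phi\le\sigma$. Because $\Phi\le U$ at integer points, $\phi(r^j)\le\bar c_j$ for all $j$ and $\phi=0$ on $\Pi$. Therefore $\phi\le U_0$. By Theorem 13(iii), $\phi\ge d$ on $T$ and every point is tight. In particular, $\phi\in\mathcal U$.

By Theorem 13(ii), the continuous function $\pi$ agrees at each point with one of the affine functions $(g^i)^\top r+k/(2q)$, where $k\in\mathbb Z$. Consider the locally finite arrangement of hyperplanes $(g^i-g^j)^\top r\in\frac1{2q}\mathbb Z$, $i\ne j$. On an open cell of this arrangement no two of these affine functions meet, so $\pi$ coincides with one of them throughout the cell. Thus $\pi$ is piecewise linear, with slopes among $g^0,\dots,g^n$.

It remains to describe $\mathcal P(\pi)$. We use the mechanism of the slope theorems [GJ72, BHKM13, YC16]. Let $a$ be interior to a cell with slope $g$. For small $b$,
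$$g^\top b=\pi(a+b)-\pi(a)\le\pi(b).$$
So $\psi_\pi$ is the maximum of the linear functions given by the slopes of $\pi$. The slopes are affinely independent, so each is a vertex of their convex hull, and each cone $C_g$ has nonempty interior.

Let $h\in\mathcal P(\pi)$, and let $\bar g$ be the gradient of $h_0$ on $C_g$. For $a'$ near $a$ and small $b\in C_g$, we have $\Delta\pi(a',b)=0$. Hence $h(a'+b)=h(a')+\bar g^\top b$. Every small vector is a difference of two small vectors of $C_g$, so $h$ is affine near $a$ with gradient $\bar g$.

Consequently, $h$ has the same gradient $\bar g$ on all cells where $\pi$ has slope $g$. Since $h$ is continuous and $h(0)=0$, it is determined by these at most $n+1$ vectors. Thus $\mathcal P(\pi)$ is finite-dimensional, and every function in $\pi+\mathcal P(\pi)$ is piecewise linear with at most $n+1$ slopes. Proposition 6 completes the proof. ∎

## References

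[AEGJ03] J. Aráoz, L. Evans, R.E. Gomory, and E.L. Johnson. Cyclic group and knapsack facets. *Mathematical Programming*, 96:377–408, 2003.

[BCDP19] A. Basu, M. Conforti, M. Di Summa, and J. Paat. The structure of the infinite models in integer programming. *Mathematics of Operations Research*, 44, 2019. arXiv:1612.06288.

[BHKM13] A. Basu, R. Hildebrand, M. Köppe, and M. Molinaro. A $(k+1)$-slope theorem for the $k$-dimensional infinite group relaxation. *SIAM Journal on Optimization*, 23:1021–1040, 2013.

[BHM18] A. Basu, R. Hildebrand, and M. Molinaro. Minimal cut-generating functions are nearly extreme. *Mathematical Programming*, 172:329–349, 2018.

[BJS82] A. Bachem, E.L. Johnson, and R. Schrader. A characterization of minimal valid inequalities for mixed integer programs. *Operations Research Letters*, 1:63–66, 1982.

[Bla78] C.E. Blair. Minimal inequalities for mixed integer programs. *Discrete Mathematics*, 24:147–151, 1978.

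[GJ72] R.E. Gomory and E.L. Johnson. Some continuous functions related to corner polyhedra, I and II. *Mathematical Programming*, 3:23–85 and 359–389, 1972.

[Jer79] R.G. Jeroslow. Minimal inequalities. *Mathematical Programming*, 17:1–15, 1979.

[JL84] R.G. Jeroslow and J.K. Lowe. Modelling with integer variables. *Mathematical Programming Study*, 22:167–184, 1984.

[Joh74] E.L. Johnson. On the group problem for mixed integer programming. *Mathematical Programming Study*, 2:137–179, 1974.

[KW18] M. Köppe and J. Wang. Characterization and approximation of strong general dual feasible functions. arXiv:1801.03591, 2018.

[KZ19] M. Köppe and Y. Zhou. All cyclic group facets inject. arXiv:1807.09758, version of April 2019.

[LB17] T.M. Lebair and A. Basu. Approximation of minimal functions by extreme functions. arXiv:1708.04344, 2017.

[Lov89] L. Lovász. Geometry of numbers and integer programming. In *Mathematical Programming: Recent Developments and Applications*, pages 177–201. Kluwer, 1989.

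[Mey74] R.R. Meyer. On the existence of optimal solutions to integer and mixed integer programming problems. *Mathematical Programming*, 7:223–235, 1974.

[Pad75] M.W. Padberg. A note on zero-one programming. *Operations Research*, 23:833–837, 1975.

[Roc70] R.T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[YC16] S. Yıldız and G. Cornuéjols. Cut-generating functions for integer variables. *Mathematics of Operations Research*, 41:1381–1403, 2016.
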